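# Little Left to Gain: Delaunay Matching Is Nearly Minimax Among All Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the outcome function has a bounded Hessian, Delaunay Matching has the smallest worst-case bias among convex matching estimators. Does this guarantee survive when negative weights and nonlinear rules are allowed? And if not, how much is lost? First, I characterize when Delaunay Matching is exactly minimax among all estimators, and I bound its excess bias in finite samples through the volumes that the donors span. Second, I show that in a large random sample with $d$ covariates its relative excess bias at a given target is of exact order $(\log d/d)^2$. Delaunay Matching is therefore rarely the best estimator, but as the number of covariates grows no estimator improves on it by more than a vanishing fraction.

## 1 Introduction

Researchers often observe a whole population without an intervention and only a sample of it, the donors, under the intervention. To learn the effect on an untreated unit, they must impute its treated outcome from the donors. Opocher (2026) shows that, under a bound on second derivatives, the convex weights with the smallest worst-case bias are the barycentric weights of the Delaunay simplex containing the target. This rule is the Delaunay Matching Estimator (DME).

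Convex weights are a narrow class. They exclude local linear regression, splines, bias-corrected matching, and every nonlinear rule. A researcher choosing between DME and these methods needs a guarantee against all estimators.

When is DME minimax without restrictions? And how far from minimax is it on a typical design?

The difficulty lies in the lower bound. Against convex weights, the least favorable function is a paraboloid. Against all estimators, it must vanish at every donor. A bump inside an empty ball does so, but it certifies only half of DME's bias at the center of the ball. A higher function must oscillate through the surrounding donors, and in a large random sample their number is exponential in $d$.

My first contribution is to construct such a function. I show that DME is minimax among all estimators when the circumball of its simplex has a property that I call *shielded*. I then prove that if small sets of donors span nearly as much volume as orthogonal vectors do, up to a tolerance $\eta$, the circumball becomes shielded after shrinking by a fraction of order $\eta^2$. This bounds the excess bias of DME for any sample size and any convex covariate space.

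My second contribution, the main result, concerns donors drawn at random from a density that is continuous and positive at the target. In large samples, with probability tending to one as $d$ grows,

$$
\frac{\text{worst-case bias of DME}}{\text{smallest worst-case bias of any estimator}}-1\ \asymp\ \Big(\frac{\log d}{d}\Big)^2 .
$$

**Related Literature.** The closest result is Theorem 1 of Opocher (2026), which builds on Rajan (1994) and Waldron (1998). The estimator is also a limit of the penalized synthetic control of Abadie and L'Hour (2021). Belkin, Hsu and Mitra (2018) show that the variance of simplicial interpolation falls with the dimension. The present paper concerns its bias.

Unrestricted minimax bias is a problem of optimal recovery. By Smolyak's lemma, some linear rule is optimal (Bakhvalov, 1971). Donoho (1994) develops the statistical theory, and Imbens and Wager (2019), Kallus (2020), and Armstrong and Kolesár (2021) compute minimax weights in causal problems. The univariate solution is classical (Micchelli, Rivlin and Winograd, 1976). Linear interpolation is known to be optimal when the donors are just the $d+1$ vertices of a simplex (see the review in Borodachov, 2022). For random designs, Krieg, Novak and Sonnleitner (2021) obtain optimal rates in $n$ up to constants. I am not aware of an earlier result showing that the bias ratio above tends to one.

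Proposition 1 below is a geometric restatement of known tools. It combines duality with the extension theorem of Wells (1973) and Le Gruyer (2009), proved by the convex envelope method of Azagra, Le Gruyer and Mudarra (2018). Related dual bounds appear in Cao, Wen and Yuan (2022) and Bołbotowski and Bouchitté (2024), and the localization to convex domains follows Drori (2018). The use of orthogonal balls and their convex combinations is familiar from Edelsbrunner (1999). The new ingredient is the tree of balls behind Theorem 2, together with the volume inequality that keeps its branches from colliding.

Section 2 states the unrestricted decision problem. Section 3 gives the finite-sample guarantees, Section 4 treats random designs, and Section 5 concludes. Appendix A contains the proofs.

## 2 The Unrestricted Statistical Decision Problem

Let $\mathcal X\subseteq\mathbb R^d$ be a convex covariate space.

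**Estimand.** The researcher knows the mean untreated outcome $\mu_0$ and wants to estimate $\tau(x)=f(x)-\mu_0(x)$, where $f$ is the mean treated outcome.

**Sampling.** Treated outcomes are observed at distinct donors $X_1,\dots,X_n\in\mathcal X$ that affinely span $\mathbb R^d$. The target $x$ lies in their convex hull. All biases are conditional on the donors' covariates.

**Assumption 1 (Bounded curvature).** $Y_i=f(X_i)+U_i$, where the $U_i$ have conditional mean zero and
$$f\in\mathcal F_c:=\{f\in C^2(\mathcal X):\|\nabla^2f\|_{\rm op}\le c\text{ on }\mathcal X\}.$$

Let $\mathcal P_c$ be the set of distributions satisfying Assumption 1. This is the model of Opocher (2026).

**Decision Problem.** An estimator is $m(Y)-\mu_0(x)$, where $m:\mathbb R^n\to\mathbb R$ is any measurable function. It may depend on the design, $x$, $\mu_0$, $c$ and $\mathcal X$.

**Definition 1 (Unrestricted minimax bias).**
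$$b(m,x):=\sup_{P\in\mathcal P_c}\big|\mathbb E_P[m(Y)]-f(x)\big|,\qquad b^\star(x):=\inf_m b(m,x).$$
The bias is infinite if an expectation fails to exist.

Write $B=(a,R)$ for the ball with center $a$ and radius $R\ge0$, and put
$$\phi_B(y):=\tfrac12\big(R^2-\|y-a\|^2\big).$$
A ball is *empty* if its interior contains no donor. Let $\sigma$ be a Delaunay simplex containing $x$, let $B(\sigma)$ be its circumball, which is empty, and let $\lambda_i$ be the barycentric weights of $x$. DME uses $m(Y)=\sum_i\lambda_iY_i$. By Taylor's theorem, with equality for a paraboloid, its worst-case bias is
$$b_{\rm del}(x)=cD(x),\qquad D(x):=\tfrac12\sum_i\lambda_i\|X_i-x\|^2=\phi_{B(\sigma)}(x).\tag{1}$$
For any ball, $\phi_B(x)=D(x)+\sum_i\lambda_i\phi_B(X_i)$. Hence $D(x)$ is the maximum of $\phi_B(x)$ over empty balls. The unrestricted problem has the same form with a smaller family of balls.

**Definition 2 (Shielded balls).** Two balls $(a,R)$ and $(a',R')$ are *apart* if $\|a-a'\|^2\ge2(R^2+R'^2)$. Given vectors $g_1,\dots,g_n$, attach to each donor the two balls
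$$B_i^{\pm}:=(X_i\pm g_i,\ \|g_i\|).$$
A ball $B$ is *shielded* if the $g_i$ can be chosen so that every $B_j^-$ is apart from $B$ and from every $B_i^+$.

One can think of $g_i$ as the gradient at $X_i$ of a function that vanishes at all donors. The parallelogram law shows that $(a,R)$ is apart from $B_j^-$ if and only if
$$\|a-X_j-g_j\|^2\le2\big(\|a-X_j\|^2-R^2\big).\tag{2}$$
The same holds for $B_j^+$ with $-g_j$ in place of $g_j$. In particular, a shielded ball is empty, and so is each $B_i^-$.

Define
$$V(x):=\sup\{\phi_B(x):B\text{ is shielded}\}\le D(x).$$
Say that $\mathcal X$ is *wide* if it contains every closed ball having two of the points $x,X_1,\dots,X_n$ as endpoints of a diameter. For instance, $\mathbb R^d$ is wide.

**Proposition 1 (Minimax bias).** *Under Assumption 1, $b^\star(x)\ge cV(x)$. If $\mathcal X$ is wide, equality holds. It is then attained by a linear estimator whose weights come from a finite convex program and do not depend on $c$.*

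**Example 1 (Twin donors).** Let $\mathcal X=\mathbb R^d$ and $x=0$. Place donors at the vertices $u_i$ of a regular simplex inscribed in the unit sphere, and at the points $(1+h)u_i$ for some $h>0$. Then $D(0)=1/2$.

Suppose $f$ has a 1-Lipschitz gradient and vanishes at the donors. Choose $i$ with $\langle\nabla f(0),u_i\rangle\ge0$ and let $\psi(t)=f(tu_i)$. Since $|\psi'(1)|\le h/2$, we have $-\psi'(t)\le\min\{t,\,1-t+h/2\}$ on $[0,1]$, so $f(0)\le1/4+h/2$. The proof of Proposition 1 places such an $f$ above $\phi_B$ for every shielded $B$. Thus $b^\star(0)\le c(1/4+h/2)$.

The example shows that, in every dimension, a near-minimax guarantee for DME requires some condition on the design.

## 3 Delaunay Matching Minimaxity Among All Estimators

I start with two exact statements. The first contains Theorem 1 of Opocher (2026), because convex matching estimators are nondecreasing in the outcomes.

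**Theorem 1 (Exact minimaxity).** *Suppose Assumption 1 holds.*

*(i) For every design and target, DME is minimax among all estimators, linear or not, that are nondecreasing in each outcome.*

*(ii) If $B(\sigma)$ is shielded, DME is minimax among all estimators at every $x\in\sigma$. If $B(\sigma)$ is not shielded, $x$ is interior to $\sigma$, and $\mathcal X$ is wide, then $b^\star(x)<b_{\rm del}(x)$. A shielded circumball has an empty reflection through each vertex of $\sigma$.*

For example, if all donors lie on one sphere, the choice $g_i=a-X_i$ shields its ball, and DME is exactly minimax. In general, however, one donor in a reflected circumball destroys exact minimaxity. The next condition ensures that the loss is small. Write $\operatorname{vol}(y_1,\dots,y_k)$ for the square root of the Gram determinant of $y_1,\dots,y_k$.

**Definition 3 (Spread designs).** Let $0<\eta\le10^{-5}$ and $K:=2\lceil\log_2(1/\eta)\rceil+2$. The design is *$\eta$-spread* around an empty ball $(a,R)$ with $R>0$ if
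$$\operatorname{vol}(X_{i_1}-a,\dots,X_{i_k}-a)\ \ge\ R^ke^{-\eta k^2}\tag{3}$$
for every $k\le K$ and all distinct donors $X_{i_1},\dots,X_{i_k}$ within distance $KR$ of $a$.

Orthogonal vectors of length $R$ have volume $R^k$. Condition (3) asks for almost that much volume, but it does not require donors to be nearly orthogonal or close to the sphere. It also places no explicit limit on their number.

**Theorem 2 (Near minimaxity).** *Suppose Assumption 1 holds and the design is $\eta$-spread around the empty ball $B=(a,R)$. Then the ball $(a,R\sqrt{1-288\eta^2})$ is shielded. Consequently, at every target,*
$$b^\star(x)\ge c\,\phi_B(x)-144\,c\,\eta^2R^2 .$$
*In particular, if $B=B(\sigma)$ and $x\in\sigma$, then*
$$0\le b_{\rm del}(x)-b^\star(x)\le144\,c\,\eta^2R^2 .$$

**Proof Sketch.** Start from the shrunken ball. A donor too close to it needs a nonzero gradient. Giving it the smallest feasible gradient creates a new ball behind the donor, on which the function has the opposite sign. That ball may force nonzero gradients on further donors, and so on. The result is a tree of balls with alternating signs.

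The construction can fail only if a donor falls inside a ball or two balls collide. In either case, I show that the donors on the branches involved span less volume than (3) allows. The exponent two arises because shrinking the first ball by order $\eta^2$ shrinks its children by order $\eta$.

## 4 Random Collection Designs

This section shows that random designs are spread, and that the resulting bound has the correct order.

**Theorem 3 (Excess bias on random designs).** *There are absolute constants $0<C_1<C_2$ and a sequence $\varepsilon_d\to0$ with the following property. Suppose Assumption 1 holds and the donors are i.i.d. with a density that is continuous and positive at an interior point $x$ of $\mathcal X\subseteq\mathbb R^d$. Then*
$$\liminf_{n\to\infty}\ \Pr\left\{C_1\Big(\frac{\log d}{d}\Big)^2\le\frac{b_{\rm del}(x)}{b^\star(x)}-1\le C_2\Big(\frac{\log d}{d}\Big)^2\right\}\ \ge\ 1-\varepsilon_d .\tag{4}$$
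*Moreover, for every $d\ge1$,*
$$\limsup_{n\to\infty}\ \Pr\{b_{\rm del}(x)=b^\star(x)\}\le2^{-(d+1)} .\tag{5}$$

The constants and the sequence $\varepsilon_d$ do not depend on the density, the target, $c$ or $\mathcal X$. The target lies in the convex hull of the donors with probability tending to one.

**Proof Sketch.** Near the target, the donors resemble a Poisson process. A first-moment calculation shows that they are $\eta$-spread around the circumball with $\eta$ of order $\log d/d$, so Theorem 2 gives the upper bound. For the lower bound, the reflected circumballs contain many donors at relative depth of order $\log d/d$. Avoiding them forces the gradients at many vertices to move by that order, and (2) charges the square of this movement.

Theorem 3 lets $n$ grow first. Theorem 2 also covers the opposite regime, in which $\log n$ is small relative to $d$, and there it applies to all targets at once.

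**Corollary 1 (Moderate samples).** *Suppose Assumption 1 holds and the $n>d$ donors are independent, with independent continuous coordinates of mean zero, variance one, and absolute value at most $\beta$. Let $\eta=\beta^2\sqrt{6\log n/d}$ and suppose $\eta\le10^{-5}$. With probability at least $1-2/n$, simultaneously for all $x$ in the convex hull,*
$$\tfrac c2\big(d-\|x\|^2\big)-c\eta d\ \le\ b^\star(x)\ \le\ b_{\rm del}(x)\ \le\ \tfrac c2\big(d-\|x\|^2\big)+c\eta d .$$

## 5 Conclusions

Empty balls determine the minimax bias of convex matching, and shielded balls determine the minimax bias of all estimators. On spread designs the two nearly coincide. In large random samples, the relative gain from leaving convex matching is of exact order $(\log d/d)^2$.

The constants are far from optimized, so the bounds describe the dependence on $d$ and are not numerical guarantees for a handful of covariates. The criterion is bias alone, as in Opocher (2026). The leading constant in (4), and the behavior at sample sizes between the two regimes of Section 4, are left open.

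## A Proofs

### Proof of Proposition 1

*Lower bound.* For two balls $A=(a,R)$ and $A'=(a',R')$,
$$\max_y\{\phi_A(y)+\phi_{A'}(y)\}=\tfrac12(R^2+R'^2)-\tfrac14\|a-a'\|^2 .$$
So they are apart exactly when $\phi_A\le-\phi_{A'}$ everywhere.

Let $B$ be shielded, and let $h$ be the convex envelope of $\min_j\{\frac12\|\cdot\|^2-\phi_{B_j^-}\}$. Its conjugate is a maximum of quadratics with Hessian $I/2$, hence is $\frac12$-strongly convex. Therefore $h$ is convex with a 2-Lipschitz gradient, and
$$\|\nabla h(y)-\nabla h(y')\|^2\le2\langle\nabla h(y)-\nabla h(y'),y-y'\rangle .$$
Expanding the square shows that $F:=h-\frac12\|\cdot\|^2$ has a 1-Lipschitz gradient.

For $A\in\{B,B_1^+,\dots,B_n^+\}$, the function $\phi_A+\frac12\|\cdot\|^2$ is affine and lies below the minimum defining $h$. Hence $\phi_A\le F\le-\phi_{B_j^-}$ for all $j$. Since $\phi_{B_i^\pm}(X_i)=0$, we obtain $F(X_i)=0$ for all $i$, and $F\ge\phi_B$.

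Mollification gives smooth functions $F_\epsilon\to F$ uniformly, with Hessian norm at most one. Fix smooth compactly supported $\psi_i$ with $\psi_i(X_j)=\mathbf 1\{i=j\}$. Subtract $\sum_iF_\epsilon(X_i)\psi_i$ from $F_\epsilon$ and multiply by a suitable factor $c(1-o(1))$. This yields $f_\epsilon\in\mathcal F_c$ that vanish at every donor and satisfy $f_\epsilon(x)\to cF(x)$.

The functions $f_\epsilon$ and $-f_\epsilon$ generate the same data. Every estimator thus has absolute bias at least $f_\epsilon(x)$ under one of them, and $b^\star(x)\ge c\phi_B(x)$.

*Upper bound.* Put $X_0=x$. For $g=(g_0,\dots,g_n)$ define
$$
\begin{aligned}
Q_{ij}(g)&:=\tfrac14\|X_i+g_i-X_j+g_j\|^2-\tfrac12\|g_i\|^2-\tfrac12\|g_j\|^2\\
&=\tfrac14\|X_i-X_j\|^2+\tfrac12\langle g_i+g_j,X_i-X_j\rangle-\tfrac14\|g_i-g_j\|^2 .
\end{aligned}
$$
These functions are concave. Consider the program
$$\text{maximize } v\quad\text{subject to}\quad v\le Q_{0j}(g),\quad 0\le Q_{ij}(g)\qquad(i,j\ge1,\ i\ne j).$$
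The point $v=0$, $g=0$ is feasible. Under the substitution $a=x+g_0$ and $R^2=2v+\|g_0\|^2$, feasible points with $v\ge0$ correspond to shielded balls with $\phi_{(a,R)}(x)=v$. So the value of the program is $V(x)<\infty$.

The point $v=-1$, $g=0$ is strictly feasible. Strong duality gives multipliers $\pi_{ij}\ge0$ such that
$$\sum_j\pi_{0j}=1,\qquad\sum_{i,j}\pi_{ij}Q_{ij}(g)\le V(x)\quad\text{for all }g.$$
Define $w_j:=\sum_{i\ge0}\pi_{ij}-\sum_{k\ge1}\pi_{jk}$ for $j\ge1$, with $\pi_{jj}=0$.

Let $f\in\mathcal F_1$ and $g_i=\nabla f(X_i)$. Since $\|g_i-g_j\|\le\|X_i-X_j\|$ and $\mathcal X$ is wide, the point $z=\frac12(X_i+g_i+X_j-g_j)$ lies in $\mathcal X$. Taylor's theorem gives
$$f(X_i)+\langle g_i,z-X_i\rangle-\tfrac12\|z-X_i\|^2\le f(z)\le f(X_j)+\langle g_j,z-X_j\rangle+\tfrac12\|z-X_j\|^2,$$
which rearranges to $f(X_i)-f(X_j)\le Q_{ij}(g)$. Therefore
$$f(x)-\sum_jw_jf(X_j)=\sum_{i,j}\pi_{ij}\big(f(X_i)-f(X_j)\big)\le V(x).$$
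Applying this to $\pm f/c$ for $f\in\mathcal F_c$ shows that $\sum_jw_jY_j$ has worst-case bias at most $cV(x)$. ∎

### Proof of Theorem 1

(i) Take $f=c\phi_{B(\sigma)}$ and zero noise. The outcome vector $y$ has no positive entry, and $f(x)=cD(x)$. If $m$ is nondecreasing, then $m(y)\le m(-y)$, so
$$[f(x)-m(y)]+[m(-y)+f(x)]\ge2cD(x).$$
The absolute bias is thus at least $cD(x)$ under $f$ or under $-f$. DME is nondecreasing and attains this value.

(ii) The first claim follows from (1) and Proposition 1. For the second, suppose $x$ is interior to $\sigma$ and $V(x)=D(x)$. Take shielded balls $A_k$ with $\phi_{A_k}(x)\to D(x)$. The affine functions $\phi_{A_k}-\phi_{B(\sigma)}$ are nonpositive at the vertices and tend to zero at $x$. Hence they tend to zero at each vertex, and $A_k\to B(\sigma)$. By (2), the vectors $g_j$ that shield $A_k$ are bounded, and any subsequential limit shields $B(\sigma)$. So if $B(\sigma)$ is not shielded, then $V(x)<D(x)$, and Proposition 1 applies.

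Finally, suppose $B(\sigma)=(a,R)$ is shielded. At a vertex, (2) forces $g_i=a-X_i$. The empty ball $B_i^-=(2X_i-a,R)$ is then the reflection of $B(\sigma)$ through $X_i$. ∎

### Proof of Theorem 2

Normalize $a=0$ and $R=1$. Let $\rho_0^2=1-288\eta^2$ and $L=\lceil\log_2(1/\eta)\rceil$, so that $K=2L+2$. Since $\eta\le10^{-5}$, we have $\eta K^2\le0.014$. Hence every volume covered by (3) exceeds $0.98$.

**Step 1: children and companions.** The *halo* of a ball $(p,\rho)$ is the open ball with center $p$ and radius $\sqrt2\rho$. Let $X=p+ru$ be a donor with $\|u\|=1$ and $\rho\le r<\sqrt2\rho$. Put
$$s=\sqrt{2(r^2-\rho^2)},\qquad\rho'=r-s,\qquad\ell=r+\rho' .$$
The *child* of $(p,\rho)$ through $X$ is the ball $(p+\ell u,\rho')$. Its *companion* is $(p+su,\rho')$. These are the two balls $(X\pm\rho'u,\rho')$, and they are apart from each other. Direct expansion gives
$$\ell^2=2(\rho^2+\rho'^2),\qquad r\ell=2\rho^2-\rho's,\qquad r\rho'=\rho^2-\tfrac12\ell s.\tag{6}$$
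Thus $0<\rho'\le\rho$ and $\ell\le2\rho$, the child is apart from its parent, and
$$r^2=\frac{2\rho^4}{\rho^2+\rho'^2}\Big(1-\frac{\rho's}{2\rho^2}\Big)^2\le\frac{2\rho^4}{\rho^2+\rho'^2}.\tag{7}$$

*Claim: a ball that is apart from both the parent and the child is apart from the companion.*

Let the ball be $(z,\kappa)$, and set $G(t)=\|p+tu-z\|^2-2\kappa^2$. This is a monic quadratic with $G(0)\ge2\rho^2$ and $G(\ell)\ge2\rho'^2$. Using $0\le s\le\ell$, then $\ell^2\ge2\rho^2$, and then $\ell-s=2\rho'$,
$$
\begin{aligned}
G(s)&=(1-s/\ell)G(0)+(s/\ell)G(\ell)-s(\ell-s)\\
&\ge2\rho^2-4\rho^2s/\ell+s^2\ \ge\ 2\rho^2-2\ell s+s^2\ =\ 2\rho'^2 .
\end{aligned}
$$
This proves the claim.

A *cascade* is a rooted tree of balls, with root $(0,\rho_0)$, in which every other node is a child of its parent through a donor and no donor is used twice. There are finitely many donors, so we may fix a cascade that cannot be extended.

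**Step 2: single branches.** Consider a path from the root with radii $\rho_0,\rho_1,\dots,\rho_j$, where $1\le j\le L$. Let $r_i$ be the value of $r$ at the $i$th step, and set $W_j=r_1\cdots r_j$ and $W_0=1$.

The donors on the path, and all points in the halo of its last ball, have norm at most $2(j+1)\le K$. The center of each ball lies in the span of the donors used to reach it. The donors on the path therefore span volume at most $W_j$, and (3) gives $W_j\ge e^{-\eta j^2}$.

Let $T_j=2^j+(j+1)^2+2$, so that $T_1=8$ and $T_{j+1}=2T_j-j^2$. Then
$$W_j\rho_j\le e^{-\eta T_j},\qquad W_j\rho_j^2\le e^{-\eta T_{j+1}}.\tag{8}$$
To see this, note that at the first step $r\ge1$, because the unit ball is empty. Hence
$$s\ge24\eta\quad\text{and}\quad\ell\ge1\qquad\text{for every child of the root.}\tag{9}$$
By (6), $W_1\rho_1\le1-12\eta\le e^{-\eta T_1}$. The first inequality in (8) implies the second, because $W_j\rho_j^2=(W_j\rho_j)^2/W_j$. The second implies the first at depth $j+1$, because $r_{j+1}\rho_{j+1}\le\rho_j^2$. This proves (8) by induction.

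Now suppose a donor not on the path lies in the halo of its last ball, at distance $r$ from the center. By (3) and (8),
$$e^{-\eta(j+1)^2}\le W_jr\le e^{-\eta T_j}\,r/\rho_j,\qquad\text{so}\qquad r\ge e^{\eta2^j}\rho_j .$$
For $j=L$ this contradicts $r<\sqrt2\rho_j$. So the cascade has depth at most $L$.

For $j<L$ it shows that $r\ge\rho_j$, which also holds at the root by emptiness. An unused donor in a halo could therefore be used to extend the cascade. We conclude that *no unused donor lies in the halo of any node.*

**Step 3: all nodes are pairwise apart.** Suppose two distinct nodes $v,w$ are not apart. Their distance in the tree is some $k\ge2$. Let $t$ be their lowest common ancestor, at depth $j$ and with radius $\rho_j$. The two paths from the root use $j+k\le2L$ distinct donors. Let $\mathcal V$ be the volume they span.

Each of these donors equals its own vector $ru$ plus a linear combination of the directions of its ancestors. So $\mathcal V$ is the product of all the $r$'s times the volume spanned by the directions. Deleting unit vectors cannot decrease a volume. Hence
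$$\mathcal V\le W_j\rho_j^k\sqrt\Theta,\qquad\Theta:=\det M\cdot\prod_e\frac{r_e^2}{\rho_j^2},\tag{10}$$
where $e$ runs over the $k$ edges between $v$ and $w$, and $M$ is the Gram matrix of their directions $u_e$. By (8), $W_j\rho_j^k\le1$, and this also holds for $j=0$.

For a node $y$ on the path from $v$ to $w$, let $q_y\in(0,1]$ be its squared radius divided by $\rho_j^2$. Consider a branch descending from $t$ with values $1=q_0\ge q_1\ge\dots\ge q_h$, and let $\gamma=q_h/q_{h-1}$. By (7), its contribution to the product in (10) is at most
$$\prod_{i=1}^h\frac{2q_{i-1}^2}{q_{i-1}+q_i}=\frac{2}{1+\gamma}\prod_{i=1}^{h-1}\frac{2q_{i-1}q_i}{q_{i-1}+q_i}.\tag{11}$$
Each factor in the last product is a harmonic mean, so it is at most one.

Next we bound $\det M$. Let $N=q_v+q_w$, and let $S$ be the sum of $q_y$ over the interior nodes of the path. The centers of $v$ and $w$ differ by $\rho_j\sum_e\xi_eu_e$, where $\xi_e=\pm\ell_e/\rho_j$. By (6) and the assumption that $v,w$ are not apart,
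$$\|\xi\|^2=2N+4S,\qquad\xi^\top M\xi\le2N.\tag{12}$$
So $M$ has an eigenvalue at most $\mu:=N/(N+2S)<1$. Its eigenvalues $\mu_i$ sum to $k$. The function $y\mapsto y\,\mathrm e^{1-y}$ is at most one and increases on $[0,1]$. Therefore
$$\det M=\prod_i\mu_i\mathrm e^{1-\mu_i}\le\mu\,\mathrm e^{1-\mu}\le\frac{\mathrm e\mu}{1+\mu}=\frac{\mathrm e}2\cdot\frac N{N+S}.\tag{13}$$

*Case A: $k\ge3$ and $t\notin\{v,w\}$.* One branch has at least two edges. Let $\alpha$ be its value $q_1$. Let $\gamma,\gamma'$ be the terminal ratios of the two branches, and put $\zeta=\gamma+\gamma'$. Then $N\le\zeta$ and $S\ge1+\alpha$. By (11) and (13),
$$\Theta\le\frac4{1+\zeta}\cdot\frac{2\alpha}{1+\alpha}\cdot\frac{\mathrm e}2\cdot\frac{\zeta}{\zeta+1+\alpha}\le\frac{2\mathrm e\,\zeta}{(1+\zeta)(2+\zeta)}\le\frac{2\mathrm e}{3+2\sqrt2}<0.94 .$$
The second inequality uses $2\alpha(\zeta+2)\le(1+\alpha)\zeta+(1+\alpha)^2$. Thus $\mathcal V<0.97$, which contradicts (3).

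*Case B: $k\ge3$ and $t\in\{v,w\}$.* There is a single branch. Put $\alpha=(q_1+q_2)/2\le1$. Then $N\le1+\gamma$ and $S\ge2\alpha$, and the factor with $i=2$ on the right of (11) is at most $\alpha$. Hence
$$\Theta\le\frac{2\alpha}{1+\gamma}\cdot\frac{\mathrm e}2\cdot\frac{1+\gamma}{1+\gamma+2\alpha}\le\frac{\mathrm e}3<0.94,$$
which gives the same contradiction.

*Case C: $k=2$.* Now $S$ is the value of $q$ at the middle node, and the two entries of $\xi$ have squares $2(S+q_v)$ and $2(S+q_w)$. By (12), the squared inner product of the two directions is at least
$$z:=\frac{S^2}{(S+q_v)(S+q_w)} .$$
By (7), the product in (10) is at most $4z$. This holds both when $v,w$ are siblings, so that $S=1$, and when one of them is $t$. Thus $\Theta\le4z(1-z)\le1$.

If $j\ge1$, then (8) gives $\mathcal V\le e^{-\eta T_{j+1}}<e^{-\eta(j+2)^2}$, which contradicts (3).

If $j=0$, suppose first that some child of the root on the path has $q\ge1/9$. By (9), its factor $1-\rho's/(2\rho_0^2)$ in (7) is at most $1-4\eta$. So $\mathcal V\le1-4\eta<e^{-4\eta}$, which contradicts (3). Otherwise $z\ge0.81$ if $v,w$ are siblings, and $z\le0.1$ if one of them is the root. Then $\Theta\le0.62$, again a contradiction.

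**Step 4: shielding.** Give nodes of even depth the sign $+$ and nodes of odd depth the sign $-$. Give each companion the sign opposite to that of its node. For a used donor, choose $g_i=\pm\rho'u$ so that $B_i^+$ and $B_i^-$ are its node and companion with these signs. For an unused donor, put $g_i=0$. It remains to check that balls of opposite signs are apart.

- Two nodes are apart by Step 3.
- The companion of $v$ is apart from $v$. By Step 3 and the claim in Step 1, it is also apart from every other node except possibly the parent of $v$, which has the same sign as the companion.
- Suppose the companions of $v$ and $w$ have opposite signs, with $v$ of smaller depth. Neither $w$ nor its parent is the parent of $v$. So the companion of $v$ is apart from both, and by the claim it is apart from the companion of $w$.
- An unused donor gives balls of radius zero. They are apart from every node by Step 2, hence from every companion by the claim, and trivially from each other.

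The root has sign $+$, so it is shielded. The bias bounds follow from Proposition 1 and (1). ∎

### Proof of Theorem 3

**Step 1: reduction to a Poisson process.** Put $x=0$. Let $p$ be the density and $\omega_d$ the volume of the unit ball. Rescale space by $(n\omega_dp(0))^{1/d}$, which leaves the ratio of biases unchanged. On each bounded set, the rescaled donors converge in total variation to a Poisson process $\Pi$ with mean $r^d$ on balls of radius $r$. The rescaled $\mathcal X$ eventually contains any given bounded set.

The events used for (4) depend only on the points in a ball whose radius depends on $d$ alone. Theorem 2 requires only such local information. To bound $b^\star$ from above, we discard the donors outside this ball and apply Proposition 1, since $\mathcal X$ is eventually wide for the remaining donors. It therefore suffices to work with $\Pi$. Below, "with high probability" and $o(1)$ refer to $d\to\infty$.

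**Step 2: the simplex containing the target.** Almost surely, $0$ is interior to a unique Delaunay simplex. Let $(a,R)$ be its circumball, let $v_i=a+Ru_i$ for $0\le i\le d$ be its vertices in random order, and let $\lambda$ be the barycentric weights. Then $a=-R\sum_i\lambda_iu_i$.

The spherical Blaschke–Petkantschin formula (Schneider and Weil, 2008, Theorem 7.3.1) states that
$$dv_0\cdots dv_d\ \propto\ R^{d^2-1}\Delta(u)\,da\,dR\,du,$$
where $\Delta(u)$ is the volume of the simplex with vertices $u_i$ and $du$ is the product of uniform measures on the sphere. Also $da\propto R^d\Delta(u)\,d\lambda$. By Mecke's formula, $(R,u,\lambda)$ thus has density proportional to $R^{d^2+d-1}e^{-R^d}\Delta(u)^2$. Given the simplex, the other points form a Poisson process outside its circumball.

So $R$, $u$ and $\lambda$ are independent, $R^d$ is Gamma$(d+1,1)$, and $\lambda$ is uniform on the probability simplex. Moreover, $\Delta(u)^2$ is proportional to the squared determinant of the orthonormal functions $1,\sqrt d\,u^{(1)},\dots,\sqrt d\,u^{(d)}$ evaluated at the $u_i$. The $u_i$ therefore form a determinantal process (see Hough et al., 2006). Its $k$th factorial moment density is
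$$\det\big[1+d\langle u_i,u_j\rangle\big]_{i,j=1}^k\le(d+1)^k,\tag{14}$$
where the bound is Hadamard's inequality.

For $k=2$ this density is $(d+1)^2-(1+d\langle u_1,u_2\rangle)^2$, which shows that $\mathbb E\langle u_i,u_j\rangle\le0$ for $i\ne j$. Hence
$$\mathbb E\big[\|a\|^2/R^2\big]\le\mathbb E\sum_i\lambda_i^2=\frac2{d+2}.$$
Also $\Pr\{\lambda_i>y\}=(1-y)^d$. With high probability, therefore,
$$\frac d2\le R^d\le2d,\qquad\frac{\|a\|^2}{R^2}\le\frac{\sqrt{\log d}}d,\qquad\max_i\lambda_i\le\frac{2\log d}d.\tag{15}$$
On this event,
$$2D(0)=R^2-\|a\|^2=1+(2+o(1))\frac{\log d}d.\tag{16}$$

**Step 3: proof of (5).** The reflection of the circumball through $v_0$ has interior disjoint from the circumball. It is empty with probability $\mathbb E\,e^{-R^d}=2^{-(d+1)}$. If it contains a donor, apply Theorem 1(ii) to the design formed by that donor and the vertices. This gives an estimator with smaller bias than DME. Restricting to the event that both balls lie in a bounded region, and letting the region grow, transfers the bound to the i.i.d. sample.

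**Step 4: the upper bound in (4).** Let $\eta=12\log d/d$. Take $d$ large enough that $\eta\le10^{-5}$ and $K\le d/2$. Condition on $R$ with $R^d\le2d$, and apply the map $y\mapsto(y-a)/R$ to all points.

By (14) and the independence of the outside points, the $k$th factorial moment measure of the resulting process is at most $\nu^{\otimes k}$. Here $\nu$ is the rotation-invariant measure with mass $d+1$ on the unit sphere and radial density $2d^2r^{d-1}$ for $r>1$. For $k\le K$,
$$\int_{\|y\|\le K}\|y\|^{k-d}\,d\nu\le d+1+2d^2K^k\le d^{k+3}.$$

The squared volume of $k$ independent uniform unit vectors is a product of independent variables $\beta_j\sim\mathrm{Beta}(\frac{d-j}2,\frac j2)$, for $1\le j<k$. Since $\frac12\le\Gamma(y+\frac12)/\Gamma(y)\le\sqrt y$ for $y\ge\frac12$,
$$\mathbb E\,\beta_j^{-(d-k)/2}=\frac{\Gamma(\frac{k-j}2)\,\Gamma(\frac d2)}{\Gamma(\frac k2)\,\Gamma(\frac{d-j}2)}\le(2d)^{j/2}\le d^{\,j}.$$

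Bound the indicator of $\{\operatorname{vol}<e^{-\eta k^2}\}$ by $(e^{-\eta k^2}/\operatorname{vol})^{d-k}$. The expected number of $k$-tuples violating (3) is then at most
$$e^{-\eta k^2(d-k)}\,d^{\,k(k+3)}\,d^{\,k^2/2}\le d^{-6k^2+4.5k^2}.$$
The sum over $k\ge1$ tends to zero. So, with high probability, the design is $\eta$-spread around the circumball.

By (15), $D(0)\ge R^2/3$ for large $d$. Theorem 2 now gives $b^\star(0)\ge(1-432\eta^2)\,b_{\rm del}(0)$, which is the required upper bound.

**Step 5: donors behind the vertices.** Let $\rho^d=\sqrt d$, and let $A_i$ be the ball $(2v_i,\rho)$. We show that the following holds with high probability.

> $(*)$ For every set $J$ of at least $d/(4\log d)$ vertices and every $a'\in\mathbb R^d$, there are $i\in J$ and a donor $2v_i+Z$ with $\|Z\|\le\rho$ and $\langle a',Z\rangle\le0$.

Condition on a simplex that satisfies (15) and has $\langle u_i,u_j\rangle<1/2$ for all $i\ne j$. The latter holds with high probability by Step 4 with $k=2$. Since $\rho\le R$ for large $d$, the balls $A_i$ are disjoint.

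Also $\|2v_i-a\|\ge2R-\|a\|\ge\sqrt3R$. So the intersection of $A_i$ with the circumball lies in a ball of radius $R/2$. Fill the circumball with an independent Poisson process of the same intensity. With probability at least $1-2d(d+1)2^{-d}$, no added point falls in any $A_i$. It thus suffices to prove $(*)$ for the filled process.

Fix $J$. The number $N_J$ of points in $\bigcup_{i\in J}A_i$ is Poisson with mean $\mu_J\ge d^{3/2}/(4\log d)$. Given $N_J$, their offsets $Z$ are independent and uniform on a centered ball. By Wendel (1962), $N\ge1$ such vectors lie in a common open half-space through the origin with probability
$$2^{1-N}\sum_{k<d}\binom{N-1}k\le2N^d2^{-N}.$$
Since $\Pr\{N_J<\mu_J/2\}\le e^{-\mu_J/8}$, the failure probability for $J$ is at most $\exp(-d^{5/4})$ for large $d$. A union bound over at most $2^{d+1}$ sets proves $(*)$.

**Step 6: the lower bound in (4).** Assume (15) and $(*)$. Keep only the vertices and the donors in the balls $A_i$. Let $B'=(a',R')$ be any shielded ball for this design, and let $g_i$ be the shielding vectors at the vertices. Put
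$$\delta=D(0)-\phi_{B'}(0),\qquad\delta_i=-\phi_{B'}(v_i)\ge0,\qquad e_i=g_i-(a'-v_i).$$
Then $\sum_i\lambda_i\delta_i=\delta$, and (2) gives $\|e_i\|^2\le4\delta_i$.

By Markov's inequality, the set $J=\{i:\delta_i\le2\delta\}$ has $\lambda$-weight at least $1/2$. By (15), $|J|\ge d/(4\log d)$. Choose $i\in J$ and $Z$ as in $(*)$. The ball $(v_i-g_i,\|g_i\|)$ is empty, so
$$
\begin{aligned}
0&\le\|v_i+Z\|^2+2\langle g_i,v_i+Z\rangle\\
&=\|Z\|^2+\big(\|a'\|^2-\|a'-v_i\|^2\big)+2\langle a',Z\rangle+2\langle e_i,v_i+Z\rangle .
\end{aligned}
$$
The term in parentheses is at most $\|a'\|^2-R'^2=-2D(0)+2\delta$. Also $\|e_i\|\le\sqrt{8\delta}$, and $\|v_i+Z\|\le3$ for large $d$. Using (16) and $\rho^2=d^{1/d}$, we obtain
$$2\delta+17\sqrt\delta\ \ge\ 2D(0)-\rho^2=(1+o(1))\frac{\log d}d .$$

For large $d$, it follows that $\delta\ge\frac1{300}(\log d/d)^2$ for every shielded ball. Proposition 1 then gives
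$$b^\star(0)\le b_{\rm del}(0)-\frac c{300}\Big(\frac{\log d}d\Big)^2 .$$
Since $b^\star(0)\le cD(0)\le c$, this proves the lower bound. For the finitely many remaining values of $d$, take $\varepsilon_d=1$. ∎

### Proof of Corollary 1

By Hoeffding's inequality, each of the bounds
$$\big|\langle X_i,X_j\rangle/d-\mathbf 1\{i=j\}\big|\le\eta$$
fails with probability at most $2\exp(-d\eta^2/(2\beta^4))=2n^{-3}$. So all of them hold with probability at least $1-2/n$.

On that event, the ball $(0,R)$ with $R^2=d(1-\eta)$ is empty. The Gram matrix of any $k\le K$ donors has all eigenvalues at least $d(1-k\eta)$. Since $k\eta\le1/2$, their volume is at least $R^ke^{-\eta k^2}$. The design is thus $\eta$-spread, and Theorem 2 gives
$$b^\star(x)/c\ge\tfrac12\big(d(1-\eta)-\|x\|^2\big)-144\eta^2d\ge\tfrac12\big(d-\|x\|^2\big)-\eta d .$$
Finally, by (1),
$$D(x)=\tfrac12\Big(\sum_i\lambda_i\|X_i\|^2-\|x\|^2\Big)\le\tfrac12\big(d(1+\eta)-\|x\|^2\big),$$
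which gives the upper bound. ∎
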